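\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A sharp threshold for private synthetic data]{A sharp threshold for private synthetic data with the exact marginals of a uniform sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

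\begin{abstract}
Synthetic data are unbiased if the law of a synthetic record has exactly the low-dimensional marginals of the true dataset. Boedihardjo, Strohmer and Vershynin showed that this is compatible with differential privacy. For marginals up to dimension $d$ on $\{-1,1\}^p$, their guarantee needs $n\gg p^{2d}$ records. We determine how many records are really needed when they are independent and uniform and $d\ge3$ is fixed. There is a sharp threshold at $n_*=\binom pd/(\PP_d^2\,p)$, where $\PP_d$ is the Parisi ground state energy of the Ising $d$-spin glass. Above the threshold, one can draw $\e p^\gamma$ records, for any fixed $\gamma<1/2$, with pure $\e$-differential privacy from a density that with high probability matches all marginals exactly. Below it, with high probability every matching density memorizes true records, and unbiasedness is incompatible even with $(o(p),o(1/n))$-differential privacy. The mechanism that attains the threshold is not efficient, but we give a polynomial-time one that needs only a polylogarithmic factor more records. The main tools are hypercontractivity, Lindeberg's method, and a Fourier expansion of a low-temperature Gibbs measure in the entries of the data.
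\end{abstract}

\maketitle

\section{Introduction}

Synthetic data are meant to replace a sensitive dataset in statistical work. They should preserve its statistics, and they should reveal little about any of its records. The usual way to obtain the second property is to perturb the statistics and then fit a distribution to the result. Perturbed statistics need not belong to any distribution, so the fitting step creates a systematic error, which does not average out.

Boedihardjo, Strohmer and Vershynin \cite{BSV} proposed to avoid this error by \emph{private sampling}. From a dataset $X$ of $n$ points of the cube $\{-1,1\}^p$ they compute a density that depends only weakly on each record, and they release a sample from it. If $X$ is drawn from a regular population, then with high probability this density has \emph{exactly} the marginals of $X$ up to a prescribed dimension $d$.

The method needs a great deal of data. For fixed $d$, the matching theorem of \cite{BSV} assumes $n\gg p^d$, which is explained there heuristically by counting the marginals \cite[Remark~3.2]{BSV}. The privacy theorem needs $n\gg p^{2d}$ before it allows a single synthetic record. Pierquin, Zimmermann and Boussard \cite{PZB} found the requirements of the method prohibitive on standard datasets. This leads to a basic question:

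\medskip
\centerline{\em How large must a dataset be for exact marginals to be compatible with privacy?}
\medskip

We answer it, including the leading constant, for uniformly random data and every fixed $d\ge3$. The critical size is of order $p^{d-1}$, which is smaller than the number of marginals by a factor of order $p$. The constant comes from the theory of spin glasses. It does not depend on the privacy parameter $\e$ anywhere in the range $p^{-0.49}\le\e=o(p)$.

The reason is geometric. Below the critical size, the marginals can be reproduced only by putting mass on points that are strongly correlated with individual records. Above it, they can be reproduced by points nearly orthogonal to every record. We find these points among the near-ground states of a spin glass whose couplings are the marginals themselves.

\section{Unbiased synthetic data and differential privacy}

Let $\Omega=\{-1,1\}^p$. Two datasets in $\Omega^n$ are \emph{neighbors} if they differ in one record.

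\begin{definition}[Differential privacy, see \cite{DR}]
A randomized algorithm $\mathcal M$ on $\Omega^n$ is \emph{$(\e,\delta)$-differentially private} if
$\P\{\mathcal M(X)\in O\}\le e^\e\,\P\{\mathcal M(X')\in O\}+\delta$
for all neighbors $X,X'$ and all sets $O$. If $\delta=0$, it is \emph{$\e$-differentially private}.
\end{definition}

Most work on private marginals allows a fixed additive error. About $\sqrt p$ records are then necessary and sufficient for $(\e,\delta)$-privacy, up to logarithms \cite{HR,BUV}, although efficient synthesis for worst-case data is impossible under cryptographic assumptions \cite{UV}. Unbiased private estimates are studied in \cite{KRSU,NT}. There the output is a list of numbers that need not come from a dataset, and the issue is its variance. Synthetic data must have marginals in the marginal polytope, and unbiasedness can then be impossible altogether. The faces of this polytope have been studied in statistics, see \cite{Kahle,BBS}. Another line of work \cite{RSSS,ZYE} samples privately from the \emph{population}, whereas we reproduce the marginals of the \emph{dataset}. We know of no earlier sharp threshold for this problem.

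The spin glass we use is a truncated Hopfield model with $d$-spin interactions \cite{Gardner,BN}. Its kinship with the Gaussian $d$-spin model at $n\asymp p^{d-1}$ is well known \cite{BN,AAAB}, and we compare the two by Lindeberg's method, as in \cite{CH}. Our expansion of the Gibbs measure is inspired by Chatterjee's work on disorder chaos \cite{Chaos}. From \cite{BSV} we take the private sampling principle, the reduced space, and the correction of marginals by duality and hypercontractivity.

\section{Main result}

Throughout, $d\ge3$ is fixed and $p\to\infty$. Densities are taken relative to the uniform probability measure on $\Omega$, so the uniform density equals $1$. Let
\[
\JJ=\{J\subset[p]:1\le|J|\le d\},\qquad w_J(x)=\prod_{j\in J}x(j),\qquad w(x)=(w_J(x))_{J\in\JJ}.
\]
For a function $h$ on $\Omega$ and a dataset $X=(x_1,\dots,x_n)$, put
\[
\hat h=\E_y h(y)w(y),\qquad \mu_X=\frac1n\sum_{i=1}^n w(x_i),
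\]
where $y$ is uniform. A density $h$ \emph{matches} $X$ if $\hat h=\mu_X$. This is the same as having all the marginals of $X$ up to dimension $d$.

Suppose that an algorithm returns a synthetic dataset $Y$. Its \emph{record density} $h_X$ is the density, given $X$, of a uniformly chosen record of $Y$. Thus $h_X$ matches $X$ if and only if the marginals of $Y$ are unbiased estimates of those of $X$.

Let $N=\binom pd$, and let $G(y)=N^{-1/2}\sum_{|J|=d}g_Jw_J(y)$ with independent standard normal $g_J$. The limit
\begin{equation}\label{eq:parisi}
\PP_d=\lim_{p\to\infty}\frac1{\sqrt p}\,\E\max_{y\in\Omega}G(y)\in(0,\sqrt{2\log2}\,]
\end{equation}
exists and is given by the zero-temperature Parisi formula \cite{Talagrand,Panchenko,AC}.\footnote{These papers treat the process with covariance $(\ip y{y'}/p)^d$. The covariance of $G$ differs from this by $O(1/p)$, so the expected maxima differ by $O(1)$, see \cite{SF}.} Define
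\[
n_*=\frac{1}{\PP_d^2\,p}\binom pd .
\]
Numerically $\PP_3\approx1.15$ \cite{MH}, so $n_*\approx0.126\,p^2$ for three-dimensional marginals.

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix $d\ge3$, $\eta>0$ and $\gamma\in(0,1/2)$. Let $X$ consist of $n$ independent uniform points of $\Omega$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eta)n_*$, there is a map $X\mapsto h_X$ such that the density $h_X$ matches $X$ with probability $1-o(1)$, and drawing $k\le\e p^\gamma$ independent points from $h_X$ is $\e$-differentially private on all of $\Omega^n$.
\item[(b)] If $n\le(1-\eta)n_*$, $\e=o(p)$ and $\delta=o(1/n)$, then the record density of any $(\e,\delta)$-differentially private algorithm matches $X$ with probability $o(1)$.
\item[(c)] If $n/n_*\to\theta\in(0,1]$, then any algorithm with the privacy in {\rm(b)} satisfies
\[
\|\hat h_X-\mu_X\|_2\ge\big(1-\sqrt\theta-o(1)\big)\|\mu_X\|_2
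\]
with probability $1-o(1)$. The constant $1-\sqrt\theta$ is attained by a map with the privacy in {\rm(a)}.
\end{enumerate}
\end{theorem}

The threshold can also be described without reference to privacy. Let
\[
R_X(y)=\max_{i\le n}|\ip{x_i}y|/p
\]
measure how closely $y$ resembles a true record or its negative.

\begin{theorem}[Memorization]\label{thm:memo}
For $d$, $\eta$ and $X$ as in Theorem~\ref{thm:main}, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eta)n_*$, then $X$ is matched by a density supported on $\{R_X\le p^{-1/2}\log p\}$.
\item[(b)] If $n\le n_*$, then every density $h$ that matches $X$ satisfies
\[
\E_{y\sim h}R_X(y)^{d-2}\ge1-\sqrt{n/n_*}-o(1).
\]
\end{enumerate}
\end{theorem}

In particular, when $n=o(n_*)$, any generative model that fits the marginals exactly returns, with high probability, a true record up to a global sign and $o(p)$ bits.

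The map in Theorem~\ref{thm:main}(a) is not efficient. Efficiency costs at most a polylogarithmic factor in the number of records.

\begin{theorem}[Polynomial time]\label{thm:efficient}
Fix $d\ge3$. Let $\e\in(0,1]$, $k\ge1$, and
\[
(k/\e)\,p^{d-1}\log^{2d}p\le n\le p^{O(1)}.
\]
For large $p$ there is an $\e$-differentially private algorithm, with expected running time polynomial in $p$, that constructs a density and draws $k$ independent points from it. If the records are independent and uniform, this density matches $X$ with probability $1-o(1)$.
\end{theorem}

\subsection{Difficulties and their resolution}

Consider the polynomial $y\mapsto\ip{\mu_X}{w(y)}$. Its mean under a matching density is $\|\mu_X\|_2^2\approx N/n$. Away from the records it behaves like $\sqrt{N/n}\,G(y)$, whose maximum is about $\PP_d\sqrt{Np/n}$. These two numbers agree at $n=n_*$, and this comparison gives the lower bound.

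For the upper bound we have to show that this one polynomial is the only obstruction. A Gibbs density at low temperature gives it a large enough mean. But such a density may concentrate near a few states, and its marginals then look nothing like those of $X$. We average the Gibbs density over slight perturbations of the data. The marginals of the average turn out to be almost \emph{linear} in the data, and by symmetry the linear part is proportional to the top-degree part of $\mu_X$.

The remainder has polylogarithmic Euclidean norm. This is small compared with $\|\mu_X\|_2\asymp\sqrt p$, but it is too large for the marginal correction of \cite{BSV}. We identify its structure and cancel it with a second sampler. What is left can be corrected by changing the density by a factor $1+o(1)$ everywhere. Any such correction preserves privacy, so no selection rule is needed.

\subsection{Algorithm}

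Algorithm~\ref{alg} outlines the construction for uniform data and $(1+\eta)n_*\le n=O(n_*)$. Larger datasets are subsampled first. Steps 1--5 define a deterministic function of $X$.

\begin{algorithm}[h]
\caption{Private sampling at the threshold}\label{alg}
\begin{enumerate}
\item[1.] Form the Gibbs density $\pi_X$ in \eqref{eq:gibbs}.
\item[2.] Average it over all ways of flipping the entries of $X$ at rate $1/(2\log p)$.
\item[3.] Mix in the density of Proposition~\ref{prop:cancel} with weight $1/\log p$. The marginals are now close to $\lambda\mu_X$, where $\lambda\approx\sqrt{n/n_*}>1$.
\item[4.] Shrink toward the uniform density by the factor $1/\lambda$.
\item[5.] If the error in the marginals is small, remove it by Lemma~\ref{lem:correct}.
\item[6.] Output $k$ independent points from the resulting density.
\end{enumerate}
\end{algorithm}

\subsection{Further remarks}

We prove both bounds for records drawn from a density $f$ with $\alpha\le f\le\Delta$, where $\alpha,\Delta>0$ are fixed. Private matching fails for $n\le(1-\eta)n_*/\Delta$ (Theorem~\ref{thm:lower}) and succeeds for $n\ge(1+\eta)\Delta\alpha^{-2}n_*$ (Theorem~\ref{thm:upper}). Unlike the algorithm of \cite{BSV}, the latter mechanism must know $f$. We do not determine the constant for nonuniform $f$, and we make no claim that the number $k$ of synthetic records is optimal.

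The case $d=2$ is different. There a matching density is supported on the linear span of the records. For $n\le(1-\eta)p$, with high probability this span contains no sign vectors other than $\pm x_i$ \cite{Odlyzko}, whereas our formula would give about $0.43\,p$.

\section{Fourier analysis}

We write $C,c$ for positive constants and $\Lambda$ for quantities of the form $(\log p)^C$. They depend only on the fixed parameters and may change from line to line. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/p$. We always assume that $p$ is large. Norms of functions refer to the uniform probability measure, $xy$ denotes the coordinatewise product, and $v^{=j}$ is the part of $v\in\R^\JJ$ indexed by the sets of size $j$.

\begin{theorem}[Hypercontractivity, {\cite[Theorems 9.21--9.23]{OD}}]\label{thm:hyper}
Let $Q$ be a polynomial of degree at most $D$ on a Boolean cube. Then $\|Q\|_s\le(s-1)^{D/2}\|Q\|_2$ for $s\ge2$, $\|Q\|_2\le e^D\|Q\|_1$, and
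\[
\P\{|Q|>\tau\|Q\|_2\}\le\exp\big(-\tfrac D{2e}\tau^{2/D}\big)\quad\text{for }\tau\ge(2e)^{D/2}.
\]
\end{theorem}

The next lemma is a simple variant of \cite[Theorem~6.1]{BSV}.

\begin{lemma}[Bounded correction]\label{lem:correct}
Let $E\subset\Omega$ have measure at least $1-e^{-2d}/4$. For every vector $v=(v_J)_{0\le|J|\le d}$ there is a function $u$ supported on $E$ with $\E uw_J=v_J$ for all $|J|\le d$ and $\|u\|_\infty\le2e^d\|v\|_2$.
\end{lemma}

\begin{proof}
If $Q=\sum_{|J|\le d}a_Jw_J$, then $\|Q\one_E\|_1\ge\frac12e^{-d}\|Q\|_2$ by Theorem~\ref{thm:hyper} and Cauchy--Schwarz. Thus $Q\one_E\mapsto\sum a_Jv_J$ is a well-defined functional of norm at most $2e^d\|v\|_2$ on a subspace of $L^1(E)$. Extend it by the Hahn--Banach theorem.
\end{proof}

\subsection{The truncated kernel}
Fix the parameters
\[
t=\frac{p\log p}{\sqrt N},\qquad K=\lceil\log^3p\rceil,\qquad L=\lceil\log^5p\rceil,\qquad M=\log^{6d}p .
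\]
Then $t\le\Lambda p^{1-d/2}\le\Lambda p^{-1/2}$. Define
\[
\kappa=N^{-1/2}\sum_{|J|=d}w_J,\qquad \phi=\kappa\,\one_{\{|\kappa|\le M\}}.
\]
We have $\|\kappa\|_2=1$, $|\kappa|\le\sqrt N$ and $\P\{|\kappa|>M\}\le\exp(-\frac12\log^{12}p)$. Hence
\begin{equation}\label{eq:trunc}
\|\kappa-\phi\|_L\le\exp(-\log^6p).
\end{equation}
Every power sum of the coordinates of $x$ equals $p$ or $S=\sum_jx(j)$. Newton's identities therefore give
\begin{equation}\label{eq:newton}
d!\sqrt N\,\kappa(x)=S^d+\sum_{1\le j\le d/2}c_jS^{d-2j},\qquad|c_j|\le Cp^j.
\end{equation}

\subsection{Stable densities}
A map $X\mapsto h_X$ from datasets to densities is \emph{$\sigma$-stable} if $h_X\le e^\sigma h_{X'}$ pointwise for all neighbors $X,X'$. Drawing $k$ independent points from $h_X$ is then $k\sigma$-differentially private \cite[Lemma~3.3]{BSV}. A mixture of $\sigma$-stable maps, with weights that do not depend on the data, is $\sigma$-stable.

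\section{Empirical processes}

\begin{proposition}[Ground state of the truncated kernel]\label{prop:ground}
Let $n=O(p^{d-1})$, let $x_1,\dots,x_n$ be independent with density $f\le\Delta$, and put
\[
\Gamma=\max_{y\in\Omega}\sum_{i=1}^n\big(\phi(x_iy)-\E\phi(x_iy)\big).
\]
Then $\Var\Gamma=o(N)$ and $\E\Gamma\le(\sqrt{\Delta n/n_*}+o(1))\sqrt N$. If $f=1$, then $\E\Gamma=(\sqrt{n/n_*}+o(1))\sqrt N$.
\end{proposition}

\begin{proof}
One record changes $\Gamma$ by at most $2M$, so $\Var\Gamma\le nM^2=o(N)$.

The function $F(v)=t^{-1}\log\sum_ye^{tv(y)}$ differs from $\max v$ by at most $p/t=o(\sqrt N)$. In $F$, replace the $n$ centered summands one at a time by independent Gaussian processes with the same covariance. Let $V$ be either version of the current summand, let $v$ be the sum of the others, and let $\langle\cdot\rangle$ be the average with weights proportional to $e^{tv}$. The third derivative of $s\mapsto F(v+sV)$ is $t^2$ times the third central moment of $V$ under the weights $e^{t(v+sV)}$. For $s\in[0,1]$, Jensen's inequality bounds its absolute value by
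\[
8t^2\big\langle|V|^3e^{t|V|}\big\rangle\big\langle e^{t|V|}\big\rangle .
\]
The processes $V$ and $v$ are independent. Moreover, $\E V(y)^6e^{2t|V(y)|}$ and $\E e^{2t|V(y)|}$ are bounded for both versions, by hypercontractivity and $tM\le1$. So the display has expectation $O(t^2)$. The Taylor terms of order at most two have the same expectation for both versions. The total error is $O(nt^2)=O(p\log^2p)=o(\sqrt N)$.

Thus $\E\Gamma=\sqrt n\,\E\max G_\phi+o(\sqrt N)$, where $G_\phi$ is the centered Gaussian process with the covariance of $(\phi(x_1y))_y$. Define $G_\kappa$ likewise, using the same isonormal process on $L^2(f)$. By \eqref{eq:trunc}, $G_\phi-G_\kappa$ has negligible variances, so $\E\max|G_\phi-G_\kappa|$ is negligible. The increments of $G_\kappa$ have variance at most $\Delta$ times those of $G$, and the two processes have the same law if $f=1$. Now apply the Sudakov--Fernique inequality and \eqref{eq:parisi}, noting that $\PP_d\sqrt{np}=\sqrt{Nn/n_*}$.
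\end{proof}

\section{Below the threshold}

We first show that the part of the kernel removed by truncation matters only near the records.

\begin{lemma}[Large overlaps]\label{lem:spikes}
Under the assumptions of Proposition~\ref{prop:ground}, with probability $1-o(1)$,
\[
N^{-1/2}\sum_{i=1}^n|\kappa-\phi|(x_iy)\le R_X(y)^{d-2}+o(1)\quad\text{uniformly in }y\in\Omega.
\]
\end{lemma}

\begin{proof}
Let $u_i=|\ip{x_i}y|/p$ and $B=\{i:u_i\ge p^{-1/2}\log p\}$. By \eqref{eq:newton}, $|\kappa(x_iy)|>M$ implies that $i\in B$ and $N^{-1/2}|\kappa(x_iy)|=(1+o(1))u_i^d$. So it suffices to bound $\sum_{i\in B}u_i^d$.

For uniform $x$ we have $\E e^{S^2/4p}\le\sqrt2$. For fixed $y$, Cauchy--Schwarz and Hoeffding's inequality thus give
\[
\E\exp\big(pu_i^2\one_{\{i\in B\}}/8\big)\le1+C\Delta e^{-(\log p)^2/4}\le1+1/n .
\]
Hence $\sum_{i\in B}u_i^2\le8$ for all $y$, except with probability $2^pe^{1-p}$. With probability $1-o(1)$ we also have $|\ip{x_i}{x_j}|\le\sqrt p\log p$ for all $i\ne j$.

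On these events, at most $8p^{1/4}$ indices have $u_i\ge p^{-1/8}$. The Gram matrix of the corresponding vectors $x_i/\sqrt p$ has norm $1+o(1)$, so the sum of $u_i^2$ over these indices is at most $1+o(1)$. They contribute at most $(1+o(1))R_X(y)^{d-2}$. The other indices in $B$ contribute at most $8p^{-1/8}$.
\end{proof}

\begin{theorem}[Bias or memorization]\label{thm:lower}
Let $X$ consist of $n\le n_*$ independent records with density $f\le\Delta$. With probability $1-o(1)$, every density $h$ satisfies
\begin{equation}\label{eq:lower}
\E_{y\sim h}R_X(y)^{d-2}+\sqrt{n/N}\,\|\hat h-\mu_X\|_2\ge1-\sqrt{\Delta n/n_*}-o(1).
\end{equation}
If $h=h_X$ is the record density of an $(o(p),o(1/n))$-differentially private algorithm, then the first term tends to zero in probability.
\end{theorem}

\begin{proof}
By Parseval's identity, $\|\hat f\|_2^2\le\Delta$. We have
\[
\|\mu_X^{=d}\|_2^2=\frac Nn+\frac1{n^2}\sum_{i\ne j}\sqrt N\,\kappa(x_ix_j).
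\]
A summand has mean at most $\Delta$ and second moment at most $\Delta N$. Its conditional mean given $x_i$ is $\ip{\hat f^{=d}}{w(x_i)}$, which has second moment at most $\Delta^2$. So the last term has $L^2$ norm $O(1+\sqrt N/n)=o(N/n)$. Put $\xi=(\mu_X-\hat f)^{=d}$. Since $N/n\to\infty$, with probability $1-o(1)$ each of
\begin{equation}\label{eq:norms}
\|\mu_X^{=d}\|_2^2,\quad\|\xi\|_2^2,\quad\ip\xi{\mu_X}\qquad\text{equals}\quad(1+o(1))N/n .
\end{equation}
By \eqref{eq:trunc}, Proposition~\ref{prop:ground} and Lemma~\ref{lem:spikes}, with probability $1-o(1)$ all $y$ satisfy
\[
\frac nN\ip\xi{w(y)}=\frac1{\sqrt N}\sum_{i=1}^n\big(\kappa(x_iy)-\E\kappa(x_iy)\big)\le\sqrt{\Delta n/n_*}+R_X(y)^{d-2}+o(1).
\]
Average over $y\sim h$, and use $\ip\xi{\hat h}\ge\ip\xi{\mu_X}-\|\xi\|_2\|\hat h-\mu_X\|_2$. We may assume that the second term in \eqref{eq:lower} is at most $1$, so \eqref{eq:lower} follows from \eqref{eq:norms}.

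For the last claim, let $y\sim h_X$ and fix $\tau>0$. Replacing $x_i$ in the input by an independent copy makes the output independent of $x_i$. Privacy and Hoeffding's inequality therefore give
\begin{equation}\label{eq:trace}
\P\{R_X(y)\ge\tau\}\le n\big(2\Delta e^{\e-\tau^2p/2}+\delta\big),
\end{equation}
which tends to zero.
\end{proof}

With $f=\Delta=1$, this proves Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:memo}(b). For uniform data, the part of $\mu_X$ of degree less than $d$ has expected squared norm $o(N/n)$. So $\|\mu_X\|_2^2=(1+o(1))N/n$ with probability $1-o(1)$, and the lower bound in Theorem~\ref{thm:main}(c) follows too.

\section{Low-degree projections of the Gibbs density}\label{s:gibbs}

In this section and the next, $n\asymp p^{d-1}$ and $X$ is uniform on $\Omega^n$. Define the density
\begin{equation}\label{eq:gibbs}
\pi_X(y)\propto\exp\Big(t\sum_{i=1}^n\phi(x_iy)\Big).
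\end{equation}
It is $4tM$-stable, and $4tM\le\Lambda p^{-1/2}$.

\subsection{Graphs}
View $X$ as an $n\times p$ sign matrix. Its monomials $X^A$ are indexed by sets $A\subset[n]\times[p]$. We regard $A$ as a bipartite graph on rows and columns, without isolated vertices. Let $A_i\subset[p]$ be the set of neighbors of row $i$, and let $\partial A$ be the set of columns of odd degree.

Multiplying all records by $z\in\Omega$ multiplies $\hat\pi_X(J)$ by $w_J(z)$, and it multiplies $X^A$ by $w_{\partial A}(z)$. Hence
\[
\hat\pi_X(J)=\sum_{A:\ \partial A=J}c(A)X^A,\qquad J\in\JJ .
\]
The coefficients $c(A)$ are invariant under permutations of rows and of columns.

Let $\ell(a)$ be the least number of $d$-element sets whose symmetric difference has $a$ elements, or $\infty$ if there are no such sets. The \emph{cost} of $A$ is $\ell(A)=\sum_i\ell(|A_i|)$. For $a\ge1$,
\begin{equation}\label{eq:cost}
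a\le d\,\ell(a)\qquad\text{and}\qquad a+(d-2)\ell(a)\ge2(d-1).
\end{equation}
To check the second inequality, note that $\ell(a)=1$ forces $a=d$, that $\ell(a)=2$ forces $a$ to be even, and that $1+3(d-2)\ge2(d-1)$.

\begin{lemma}[Size of a coefficient]\label{lem:coeff}
If $|A|\le K$, then $|c(A)|\le(\Lambda t)^{\ell(A)}p^{-|A|/2}+\exp(-\log^5p)$.
\end{lemma}

\begin{proof}
We may assume that the rows of $A$ are $1,\dots,\nu$, where $\nu\le K$. Condition on the other records, and let $\langle\cdot\rangle$ be the average under the Gibbs density formed from them alone. With $J=\partial A$ and $U(y)=t\sum_{i\le\nu}\phi(x_iy)$, we have $\|U\|_\infty\le p^{-1/3}$ and
\[
\hat\pi_X(J)=\frac{\langle w_Je^U\rangle}{\langle e^U\rangle}=\langle w_Je^U\rangle\sum_{s\ge0}\big(1-\langle e^U\rangle\big)^s=\sum_{l\ge0}\Phi_l(U),
\]
where $\Phi_l$ collects the terms of degree $l$ in $U$. Each $\Phi_l(U)$ is a linear combination of products $U(y_1)\cdots U(y_l)$, with coefficients that do not depend on $x_1,\dots,x_\nu$. The sum of their absolute values is at most the coefficient of $z^l$ in $e^z/(2-e^z)$. Evaluation at $z=1/2$ bounds this by $5\cdot2^l$.

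Discard the terms with $l>L$. In the others, replace $U$ by $\tilde U(y)=t\sum_{i\le\nu}\kappa(x_iy)$. For fixed $y$, as functions of $x_1,\dots,x_\nu$, both $U(y)$ and $\tilde U(y)$ have $L$-th moment at most $1$. By H\"older's inequality and \eqref{eq:trunc}, the total $L^1$ error is at most
\[
10(2p^{-1/3})^{L}+10L2^L\exp(-\log^6p)\le\exp(-\log^5p).
\]

Now $\tilde U(y)=tN^{-1/2}\sum_{i\le\nu}\sum_{|B|=d}w_B(y)w_B(x_i)$, and $|w_B(y)|=1$. So the coefficient of $X^A$ in $\tilde U(y_1)\cdots\tilde U(y_l)$ is bounded in absolute value by its coefficient in $(t\sum_{i\le\nu}\kappa(x_i))^l$. Since $2^l\le(2L)^l/l!$ for $l\le L$, it remains to bound the coefficient of $X^A$ in
\[
5\prod_{i\le\nu}\sum_{l\le L}\frac{(2Lt)^l}{l!}\,\kappa(x_i)^l .
\]
Let $a=|A_i|$. The coefficient of $w_{A_i}$ in $\kappa^l$ vanishes if $l<\ell(a)$. Otherwise $a\le\min(K,dl)$. Since $\kappa^l$ is symmetric in the coordinates, Parseval's identity and hypercontractivity bound the coefficient by
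\[
\binom pa^{-1/2}\|\kappa\|_{2l}^l\le(a/p)^{a/2}(2L)^{dl/2}\le\Lambda^lp^{-a/2}.
\]
Sum the geometric series over $l\ge\ell(a)$ and multiply over the rows.
\end{proof}

\begin{lemma}[Fourier weight of a given cost]\label{lem:weight}
For $1\le j\le d$ and $\ell\ge1$, the sum of $(\Lambda t)^{2\ell}p^{-|A|}$ over all graphs with $|A|\le K$, $|\partial A|=j$ and $\ell(A)=\ell$ is at most
\[
\Lambda^\ell\,p^{\lfloor(j-(d-2)\ell)/2\rfloor}.
\]
\end{lemma}

\begin{proof}
List the degrees $a_1,\dots,a_\nu$ of the rows of $A$ in order, and let $s=|A|$ be their sum. Since $s\le d\ell$, there are at most $2^{d\ell}$ possible lists. Fix one. We have $s\equiv j\pmod2$. A column outside $\partial A$ has degree at least two, so $A$ has at most $(s+j)/2$ columns. The number of graphs is therefore at most $n^\nu p^{(s+j)/2}K^{s}$. As $t^2\le\Lambda p^{2-d}$, their contribution is at most $\Lambda^\ell p^{b}$, where
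\[
b=\nu(d-1)-(d-2)\ell+(j-s)/2 .
\]
Summing \eqref{eq:cost} over the rows gives $2\nu(d-1)\le s+(d-2)\ell$. Thus $b\le(j-(d-2)\ell)/2$, and $b$ is an integer.
\end{proof}

\subsection{Linearization}
Only a few types of graph carry significant weight. We give a name to their sums.

\begin{definition}
A map $r:\Omega^n\to\R^\JJ$ is \emph{simple} if $r_J(X)=\sum_{\partial A=J}b(A)X^A$, where the coefficients $b(A)$ are invariant under permutations of rows and columns, satisfy $\sum_Ab(A)^2\le\Lambda$, and vanish unless
\[
|A|\le3d,\qquad|\partial A|\ge d-1,\qquad\partial A\text{ lies in one connected component of }A .
\]
\end{definition}

Let $\rho=1-1/\log p$. Let $\bar\pi_X$ be the conditional expectation of $\pi_{X'}$ given $X$, where $X'$ is obtained by flipping the entries of $X$ independently with probability $(1-\rho)/2$. This map is again $4tM$-stable. The averaging multiplies $c(A)$ by $\rho^{|A|}$.

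\begin{proposition}[The averaged marginals are almost linear]\label{prop:linear}
There are a number $\lambda_0=\sqrt{n/n_*}+o(1)$ and a simple map $r$ such that
\[
\E\big\|\widehat{\bar\pi_X}-\lambda_0\mu_X-r(X)\big\|_2^2\le\Lambda/p .
\]
\end{proposition}

\begin{proof}
Call $\rho^{2|A|}c(A)^2$ the weight of $A$. The graphs with $|A|>K$ have total weight at most $\rho^{2K}|\JJ|$, which is negligible. There are $\exp(O(\log^4p))$ other graphs, so the additive errors in Lemma~\ref{lem:coeff} are negligible in total. This also disposes of the graphs of infinite cost. By Lemma~\ref{lem:weight}, the graphs with $(d-2)\ell>j$ have total weight at most $\Lambda/p$. Indeed, the exponent is at most $-1$ for the first such $\ell$, this $\ell$ is at most $4$, and the exponent drops by at least $1$ whenever $\ell$ increases by $2$.

Next suppose that $\ell\ge2$ and $(d-2)\ell\le j$. The only possibilities are
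\[
(d,\ell,j)\in\{(3,2,2),\ (3,2,3),\ (3,3,3),\ (4,2,4)\}.
\]
In each case the weight is at most $\Lambda$, $|A|\le3d$, and $j\ge d-1$. If $\partial A$ met two components, each would have fewer than $d$ odd columns and hence cost at least $2$. This contradicts $\ell\le3$. So these graphs form a simple map $r_0$.

The graphs of cost $1$ consist of one row and $d$ columns. They have a common coefficient $c_1$, so they contribute $\lambda_0\mu_X^{=d}$ with $\lambda_0=\rho^dnc_1$. Summing $c_1=\E\hat\pi_X(J)w_J(x_i)$ over $i$ and $|J|=d$ gives
\[
nc_1=N^{-1/2}\,\E\,\E_{y\sim\pi_X}\sum_{i=1}^n\kappa(x_iy).
\]
By stability, $\E\E_{y\sim\pi_X}|\kappa-\phi|(x_iy)\le e^{4tM}\|\kappa-\phi\|_1$, so we may replace $\kappa$ by $\phi$. The entropy of a distribution on $\Omega$ is at most $p$, so the Gibbs mean of $\sum_i\phi(x_iy)$ is within $p/t=o(\sqrt N)$ of its maximum. Since $\E\phi$ is negligible, Proposition~\ref{prop:ground} yields $\lambda_0=\sqrt{n/n_*}+o(1)$.

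Finally, $\E\|\mu_X^{=j}\|_2^2=\binom pj/n$. This is $O(1/p)$ for $j\le d-2$, and it shows that $\mu_X^{=d-1}$ is simple. Take $r=r_0-\lambda_0\mu_X^{=d-1}$.
\end{proof}

\section{Cancelling the nonlinear terms}

We now show that every simple map is, up to a small error, the vector of marginals of a stable density. Stability must hold for all datasets, while our estimates hold only for typical ones. We bridge this gap by Lipschitz extension, a familiar device in differential privacy \cite{KNRS}.

\subsection{Sensitivity of symmetric polynomials}

\begin{lemma}[Lipschitz modification]\label{lem:lip}
Let $Q$ be a polynomial of bounded degree in the entries of $X$ that is invariant under permutations of the rows. There is a function $\tilde Q$ on $\Omega^n$ such that $\P\{\tilde Q\ne Q\}$ is negligible and
\[
|\tilde Q(X)|\le\Lambda\|Q\|_2,\qquad|\tilde Q(X)-\tilde Q(X')|\le\Lambda\|Q\|_2/\sqrt n
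\]
for all neighbors $X,X'$.
\end{lemma}

\begin{proof}
Let $D$ bound the degree, and assume that $\|Q\|_2=1$. For $T\subset[n]$, let $Q_T$ be the sum of the Fourier terms of $Q$ that involve every row in $T$. It vanishes if $|T|>D$, and $\|Q_T\|_2^2\le(D/n)^{|T|}$ by symmetry. Let $\mathcal G$ be the set where $|Q_T|\le\Lambda n^{-|T|/2}$ for all $T$. For a suitable $\Lambda$, its complement has negligible measure, by Theorem~\ref{thm:hyper} and a union bound.

Suppose that $X,X'\in\mathcal G$ differ on the set of rows $B$. Let $\E_B$ denote averaging over these rows, so that $\E_BQ(X)=\E_BQ(X')$. By inclusion--exclusion,
\[
Q-\E_BQ=\sum_{\emptyset\ne T\subset B}(-1)^{|T|+1}Q_T .
\]
For $|B|\le\sqrt n$ this gives $|Q(X)-Q(X')|\le2D\Lambda|B|/\sqrt n$. For $|B|>\sqrt n$ the same bound follows from $|Q|=|Q_\emptyset|\le\Lambda$. Extend $Q$ from $\mathcal G$ to $\Omega^n$ with the same Lipschitz constant by McShane's formula, and clip the result to $[-\Lambda,\Lambda]$.
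\end{proof}

\subsection{A mixture of product measures}
We use a random split of the coordinates, similar to the decoupling in \cite{Barak}. Given $r:\Omega^n\to\R^\JJ$ and $j\in I\subset[p]$, put
\begin{equation}\label{eq:psi}
\psi_{I,j}(X,y)=\sum_{J\in\JJ:\ J\cap I=\{j\}}\frac{2^{|J|}}{|J|}\,r_J(X)\,w_{J\setminus\{j\}}(y).
\end{equation}
This depends on $y$ only through the coordinates outside $I$. Let $\tilde\psi_{I,j}$ be functions with the same property and with values in $[-\frac12,\frac12]$. For a uniformly random subset $I$, define
\begin{equation}\label{eq:q}
q_X(y)=\E_I\prod_{j\in I}\big(1+y(j)\tilde\psi_{I,j}(X,y)\big).
\end{equation}
This is a density. It draws the coordinates outside $I$ uniformly, and then the coordinates in $I$ independently with means $\tilde\psi_{I,j}$. Thus
\begin{equation}\label{eq:qhat}
\hat q_X(J)=\E_{I,y}\Big[w_{J\setminus I}(y)\prod_{j\in J\cap I}\tilde\psi_{I,j}(X,y)\Big].
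\end{equation}
Suppose that we put $\psi$ in place of $\tilde\psi$ here. The sets $I$ disjoint from $J$ contribute zero. The event $|J\cap I|=1$ has probability $|J|2^{-|J|}$ and contributes exactly $r_J(X)$. We write $\mathcal N_l(J)$ for the contribution of the event $|J\cap I|=l$, where $2\le l\le d$.

\begin{proposition}[Realizing a simple map]\label{prop:cancel}
For every simple map $r$ there is a $\Lambda p^{-1/2}$-stable map $X\mapsto q_X$ such that $\E\|\hat q_X-r(X)\|_2^2\le\Lambda/p$.
\end{proposition}

\begin{proof}
The functions $r_J$ are orthogonal. For fixed $I,j,y$, the symmetry between columns gives
\[
\E_X\psi_{I,j}^2\le C\sum_{J\ni j}\E r_J^2\le\Lambda/p .
\]
Define $\tilde\psi_{I,j}$ by applying Lemma~\ref{lem:lip} for each value of $y$ outside $I$. It is bounded by $\Lambda/\sqrt p\le1/2$, and one record changes it by at most $\Lambda/\sqrt{pn}$. Each product in \eqref{eq:q} has at most $p$ factors. So $q_X$ is stable with parameter $\Lambda\sqrt{p/n}\le\Lambda p^{-1/2}$.

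Since $|\psi_{I,j}|\le p^C$, replacing $\tilde\psi$ by $\psi$ in \eqref{eq:qhat} causes a negligible error in $L^2$. It remains to prove that $\E\|\mathcal N_l\|_2^2\le\Lambda/p$.

By \eqref{eq:psi}, $\mathcal N_l(J)$ is a linear combination, with bounded coefficients, of the products $r_{J_1}\cdots r_{J_l}$ in which $J_1,\dots,J_l$ are distinct and have symmetric difference $J$. Expand each factor in graphs. There are boundedly many isomorphism types, so by the triangle inequality we may fix the type used in each factor. Suppose that the $a$-th type has $\nu_a$ rows and $v_a$ columns, and put $W_a=n^{\nu_a}p^{v_a}$. This type has at least $cW_a$ copies, so its coefficient is at most $\Lambda W_a^{-1/2}$ in absolute value.

The expected squared norm is then at most $\Lambda(W_1\cdots W_l)^{-1}$ times the number of tuples of graphs $(A^1,\dots,A^{2l})$ such that $A^a$ and $A^{l+a}$ have the $a$-th type and
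\begin{enumerate}
\item[(i)] every edge lies in an even number of the graphs;
\item[(ii)] $\partial A^1,\dots,\partial A^l$ are distinct, and their symmetric difference has at most $d$ elements.
\end{enumerate}
By (i), every vertex that occurs lies in at least two graphs. We claim that some vertex lies in at least three.

Suppose not. Since $2(d-1)>d$, the sets in (ii) are not pairwise disjoint, say $j\in\partial A^1\cap\partial A^2$. Then $j$ lies in no other graph, and by (i) it has the same edges in $A^1$ and $A^2$. The other ends of these edges lie in $A^1$ and $A^2$, and hence in no other graph. Continuing in this way, we find that $j$ has the same connected component in both graphs. This component contains all odd columns of each graph. So $\partial A^1=\partial A^2$, contrary to (ii).

By the claim, the tuple uses at most $\sum_{a\le l}\nu_a$ rows and at most $\sum_{a\le l}v_a$ columns, and one of these two bounds is strict. The number of tuples is thus at most $CW_1\cdots W_l/p$.
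\end{proof}

\section{Privacy and exactness of the algorithm}

\begin{proposition}[Approximate matching]\label{prop:approx}
Let $n\asymp p^{d-1}$. There are a $\Lambda p^{-1/2}$-stable map $X\mapsto g_X$ and a number $\lambda=\sqrt{n/n_*}+o(1)$ such that uniform data satisfy $\E\|\hat g_X-\lambda\mu_X\|_2^2\le\Lambda/p$.
\end{proposition}

\begin{proof}
Take $\lambda_0$ and $r$ from Proposition~\ref{prop:linear}. Apply Proposition~\ref{prop:cancel} to the simple map $-\rho r/(1-\rho)$. Put $g_X=\rho\bar\pi_X+(1-\rho)q_X$ and $\lambda=\rho\lambda_0$.
\end{proof}

If $n/n_*\to\theta\in(0,1]$, then $\|\hat g_X-\mu_X\|_2/\|\mu_X\|_2\to1-\sqrt\theta$ in probability. This completes the proof of Theorem~\ref{thm:main}(c). Part (a) of Theorems~\ref{thm:main} and~\ref{thm:memo} is the case $f=\alpha=\Delta=1$ of the next result.

\begin{theorem}[Exact matching]\label{thm:upper}
Fix $0<\alpha\le1\le\Delta$, $\eta>0$ and $\gamma\in(0,1/2)$. Let $f$ be a density with $\alpha\le f\le\Delta$, and let $n\ge(1+\eta)\Delta\alpha^{-2}n_*$. There is a $p^{-\gamma}$-stable map $X\mapsto h_X$, depending on $f$, with the following property. If the records are independent with density $f$, then with probability $1-o(1)$ the density $h_X$ matches $X$, and so does some density supported on $\{R_X\le p^{-1/2}\log p\}$.
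\end{theorem}

\begin{proof}
\emph{Reduction to uniform data.} Let $n'=\lceil(1+\eta/2)\Delta^2\alpha^{-2}n_*\rceil$. We build a random dataset $Z\in\Omega^{n'}$. Mark each of its positions independently with probability $1/\Delta$, and condition on the event that at most $n$ positions are marked. This event has probability at least $1-e^{-cn'}$. Fill the marked positions with records of $X$ chosen uniformly without replacement. Fill the others, which occur only if $\Delta>1$, with independent points of density $(\Delta-f)/(\Delta-1)$.

The mixture of $f$ and this density, with weights $1/\Delta$ and $1-1/\Delta$, is uniform. So the law of $Z$ has density at most $2$ on $\Omega^{n'}$. Moreover, $\E[\mu_Z\mid X]=(\mu_X-\hat f)/\Delta$ up to a negligible error.

Take $g$ and $\lambda$ from Proposition~\ref{prop:approx} for $n'$ records, and put $s=\Delta/\lambda$. Then $s\le\alpha-c_0$ for a constant $c_0>0$. Define
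\[
h^0_X=f-s+s\,\E[g_Z\mid X].
\]
This is a density bounded below by $c_0$. It is $\Lambda p^{-1/2}$-stable, because each record of $X$ enters $Z$ at most once. By Jensen's inequality, $v_X=\mu_X-\widehat{h^0_X}$ satisfies $\E\|v_X\|_2^2\le\Lambda/p$.

\emph{Correction.} Fix $\gamma'\in(\gamma,1/2)$. If $\|v_X\|_2\le p^{-\gamma'}$, use Lemma~\ref{lem:correct} with $E=\Omega$ to choose a function $u_X$ with mean zero, $\hat u_X=v_X$ and $\|u_X\|_\infty\le2e^dp^{-\gamma'}$. Otherwise put $u_X=0$. Let $h_X=h^0_X+u_X$. For \emph{every} dataset, $|h_X/h^0_X-1|\le Cp^{-\gamma'}$, so $h_X$ is a $p^{-\gamma}$-stable density. By Markov's inequality, it matches $X$ except with probability $\Lambda p^{2\gamma'-1}=o(1)$.

\emph{Support.} Let $E=\{R_X\le p^{-1/2}\log p\}$. Suppose first that $n\le p^{2d}$. The uniform measure of $E^c$ is then negligible. By the argument for \eqref{eq:trace}, the expected mass of $E^c$ under $h_X$ is negligible too. So with probability $1-o(1)$, the Fourier coefficients of $h_X\one_{E^c}$ of degree at most $d$ have Euclidean norm $o(1)$. Remove this part of $h_X$, and restore its coefficients on $E$ by Lemma~\ref{lem:correct}. The result is nonnegative because $h_X\ge c_0/2$.

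This argument uses an upper bound on $n$, and works in the same way whenever $n\le p^{O(1)}$. Some upper bound is necessary, since $E$ is empty once the records exhaust the cube.
\end{proof}

\noindent\textbf{Range of the support assertion.} The assertion about the support, in Theorem~\ref{thm:upper} and in Theorem~\ref{thm:memo}(a), must therefore be narrowed: it requires the additional hypothesis $n\le p^{O(1)}$, and is claimed only under that hypothesis. Stability and exact matching, and hence Theorem~\ref{thm:main}, need no upper bound on $n$.

\section{A polynomial-time algorithm}

With slightly more data we can dispense with the Gibbs density and apply \eqref{eq:q} to the marginals directly.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Put $\omega=p^{d-1}/n\le(\e/k)\log^{-2d}p$, and take $r=2\mu_X$ in \eqref{eq:psi}. Then
\[
\psi_{I,j}(X,y)=\frac1n\sum_{i=1}^nx_i(j)\,\zeta_I(x_iy),\qquad\zeta_I=\sum_{B\subset I^c,\ |B|\le d-1}\frac{2^{|B|+2}}{|B|+1}\,w_B .
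\]
Define $\tilde\psi_{I,j}$ by clipping each summand at the level $\lceil p^{(d-1)/2}\log^dp\rceil$, and then clipping the average at $1/2$. We have $\|\zeta_I\|_2\le Cp^{(d-1)/2}$ and $\E_X\psi_{I,j}^2\le C\omega$. By Theorem~\ref{thm:hyper}, for fixed $I,j,y$ the probability that $\tilde\psi_{I,j}\ne\psi_{I,j}$ is negligible. One record changes the logarithm of each product in \eqref{eq:q} by at most $Cp^{(d+1)/2}(\log p)^d/n\le C\omega\log^dp$.

\emph{The nonlinear terms.} We claim that $\E\|\mathcal N_l\|_2^2\le C\omega^2$ for $2\le l\le d$. By Jensen's inequality we may fix $I$. Write $J\cap I=\{j_1,\dots,j_l\}$ and expand the square. Averaging over column $j_a$ forces the two factors $\psi_{I,j_a}$ to use the same record $i_a$. Every surviving term is $O(n^{-2l})$. It is indexed by a tuple $(j_a,i_a,B_a,B_a')_{a\le l}$, where $B_a,B_a'\subset I^c$ have at most $d-1$ elements and
\[
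|B_1\triangle\cdots\triangle B_l|\le d-l,\qquad\mathop{\triangle}_{a:\ i_a=i}(B_a\triangle B_a')=\emptyset\quad\text{for every }i .
\]
Suppose that the tuple uses $\nu\le l$ distinct records and $v$ distinct columns, counting the $j_a$. It suffices to show that $v\le(2l-\nu)(d-1)$, for then $n^{\nu-2l}p^v\le\omega^{2l-\nu}\le\omega^2$.

If $\nu=l$, then $B_a=B_a'$ for all $a$. The first condition gives $v\le\lfloor d(l+1)/2\rfloor\le l(d-1)$. If $\nu<l$, the second condition gives $v\le ld$. This is enough unless $l=d$ and $\nu=l-1$. In that case some record is used by just one index $a$, so $B_a=B_a'$. By the first condition, either $B_a$ is empty or its elements lie in a third set. Hence $v\le ld-1=(l+1)(d-1)$. The claim follows, and with it $\E\|\hat q_X-2\mu_X\|_2^2\le C\omega^2$.

\emph{The reduced space.} Draw $m=n^2$ independent uniform pairs $(I_s,y_s)$, independently of $X$. Let $P_s$ be the product measure that fixes the coordinates outside $I_s$ to be those of $y_s$, and gives each coordinate $j\in I_s$ the mean $\tilde\psi_{I_s,j}(X,y_s)$. Consider the measure
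\begin{equation}\label{eq:final}
\sum_{s=1}^m\Big[\frac1{2m}P_s+\Big(\frac1{2m}+u_s\Big)\delta_{y_s}\Big].
\end{equation}
Its marginals can be computed exactly in polynomial time. For $u=0$, let $z$ be $\mu_X$ minus the mean of $w$ under this measure. Then $\E\|z\|_2^2\le C\omega^2+|\JJ|/m\le C\omega^2$, so $\|z\|_2\le\omega\log p$ with probability $1-o(1)$.

We now use \cite[Theorem~6.1]{BSV}. It says that if $m/p^d\to\infty$, then with probability $1-o(1)$ every $z\in\R^\JJ$ can be written as
\[
z=\sum_su_sw(y_s)\quad\text{with}\quad\sum_su_s=0\quad\text{and}\quad|u_s|\le C\|z\|_2/m .
\]
The algorithm looks for a solution of these equations with $|u_s|\le\omega\lceil\log^2p\rceil/m$ by linear programming. If there is none, it sets $u=0$. With probability $1-o(1)$ it finds one, and then \eqref{eq:final} matches $X$.

Whatever the linear program returns, each weight $\frac1{2m}+u_s$ is within a factor $1+O(\omega\log^2p)$ of $\frac1{2m}$. So for every choice of the pairs $(I_s,y_s)$, the measure \eqref{eq:final} is a probability measure that is stable with parameter $C\omega\log^dp\le\e/k$. Drawing $k$ points from it is thus $\e$-differentially private. All the probabilities involved are rationals of polynomial length, so the sampling takes expected polynomial time.
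\end{proof}

\end{document}
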